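# The Cost of Warm Starting Parallel Quadratic Programming in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel Quadratic Programming (PQP) solves the dual quadratic programs of Model Predictive Control (MPC) by a multiplicative update. We ask how many updates it needs when every sample starts from the result of the previous one. We consider the unmodified update in exact arithmetic, with a positive diagonal shift, fixed problem matrices, strictly feasible data from a compact set, and at least one update per sample. For small fixed tolerances, the worst-case count over $t$ samples has one of exactly four growth types: bounded, exponential, doubly exponential, or a tower of exponentials of height $\Theta(t)$. The signs of the dual Hessian and the collinear constraints determine the type. In a three-axis tracking loop with horizon two and tolerance $10^{-6}$, the fourth sample already needs at least $2^{250}$ updates, although the cold-started counts are bounded in time. Raising small multipliers to a fixed floor once per sample restores a bounded count.

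**Keywords:** Quadratic Programming, Model Predictive Control, Multiplicative Updates, Warm Start.

## 1. INTRODUCTION

A linear model predictive controller solves one quadratic program (QP) per sample. Consecutive problems usually share their matrices, so it is customary to start the solver from its previous output (Wang and Boyd [2010]). Such warm starts underlie controllers with a fixed iteration budget (Liao-McPherson et al. [2020]). Their effect on first-order solvers can be certified numerically (Ranjan and Stellato [2024]).

Brand et al. [2011], building on Brand and Chen [2011], proposed solving the dual QP by PQP, which rescales all multipliers in parallel and needs no projection. They allow any positive initial guess, and they observe that the multipliers of inactive constraints vanish quickly. Di Cairano et al. [2013] and Di Cairano and Brand [2013] give convergence results, termination conditions and a line-search acceleration. These guarantees concern a single QP. In MPC, an inactive constraint may become active later, and its multiplier must then grow back. What does this cost over a sequence of samples?

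It is known that small entries slow down multiplicative methods.

- Lower bounds on the entries are used for tracking experts (Herbster and Warmuth [1998]) and for nonnegative factorization (Gillis and Glineur [2008]).
- Cai et al. [2024] attribute slow convergence in games to the long memory of multiplicative weights.
- Berthier [2023] and Berthier and Pillaud-Vivien [2026] describe plateaus of mirror flows on a fixed quadratic. In the entropic case, their duration scales with the logarithm of the initialization.

Interior-point methods for MPC also need special care when warm started (Shahzad et al. [2010]). We know of no earlier bound, upper or lower, for repeatedly warm-started PQP.

In this paper, we determine the worst-case growth for every positive semidefinite dual Hessian with positive diagonal, under the assumptions of Section 2.3. The growth comes from feedback between samples. While one multiplier recovers, others shrink, so a long solve prepares a longer one. During $k$ updates, a multiplier can shrink to $2^{-ck}$, to $2^{-ck^2}$, or to $2^{-2^{k}}$, depending on where the Hessian has negative entries. These three rates produce exponential, doubly exponential and tower growth. Matching upper bounds show that bounded growth is the only other type.

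Section 2 describes the algorithm and four classes of Hessians. Section 3 proves the growth rate of each class and gives a remedy. Section 4 treats two-sided constraints, random data and a closed tracking loop. Section 5 concludes, and the Appendix handles three special patterns.

## 2. WARM-STARTED PQP

### 2.1 MPC Scheme and Dual Problem

The problem at each sample is

$$\min_U\ \tfrac12U^T\mathcal QU+\mathcal H^TU\quad\text{s.t.}\quad VU\le W, \tag{1}$$

with $n$ constraints. Only $\mathcal H$ and $W$ change between samples. With $Q=V\mathcal Q^{-1}V^T$ and $h=W+V\mathcal Q^{-1}\mathcal H$, the dual is

$$F_h^*=\min_{y\ge0}\ \Big\{F_h(y)=\tfrac12y^TQy+h^Ty\Big\}. \tag{2}$$

The primal point associated with $y$ is $U=-\mathcal Q^{-1}(\mathcal H+V^Ty)$. The gradient $g(y)=Qy+h$ equals the slack $W-VU$. We omit the subscript $h$ when it is fixed. Every minimizer $y^*$ satisfies $g(y^*)\ge0$ and

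$$F(y)-F^*=g(y^*)^Ty+\tfrac12(y-y^*)^TQ(y-y^*). \tag{3}$$

### 2.2 Update Law

Let $Q^\pm=\max(\pm Q,0)+\operatorname{diag}(r)$ and $h^\pm=\max(\pm h,0)$. One PQP update maps $y>0$ to

$$y_i'=y_i\,\frac{b_i}{a_i},\qquad a=Q^+y+h^+,\qquad b=Q^-y+h^-. \tag{4}$$

Thus $g=a-b$. The iterates for a fixed $h$ are written $y^0,y^1,\dots$

### 2.3 Assumptions

**Assumption 1:** $\mathcal Q\succ0$, and $V$ has no zero row. Hence $Q\succeq0$ and $Q_{ii}>0$.

**Assumption 2:** Each problem (1) is strictly feasible. By the theorem of the alternative, this means that $h^Tv>0$ for every nonzero $v\ge0$ with $Qv=0$. We call such an $h$ *admissible*.

**Assumption 3:** $r\ge\max(-Q,0)\mathbf 1$ and $r>0$.

The first inequality in Assumption 3 is the choice of Brand et al. [2011]. The second matters only for rows without negative entries. In such a row, $r_i=0$ and $h_i\ge0$ would set $y_i$ to zero permanently. Under Assumption 3, all iterates stay positive.

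### 2.4 Algorithm Steps

Fix a tolerance $\varepsilon>0$ and a vector $y(0)>0$. At sample $t=1,2,\dots$:

- **Step 1** Form the data $h(t)$ and set $y^0=y(t-1)$.
- **Step 2** Apply (4) a number $k(t)\ge1$ of times, and call the result $y(t)$.
- **Step 3** Recover $U$ from $y(t)$ and apply its first input.

A run is *accurate* if $F_{h(t)}(y(t))\le F^*_{h(t)}+\varepsilon$ at every sample. The *minimal* run always takes the least $k(t)\ge1$ with this property. Lemma 3.5 shows that it exists. For a compact set $\mathcal D$ of admissible data, define

$$\kappa(t)=\sup_{h(1),\dots,h(t)\in\mathcal D}\ \max_{s\le t}k(s)$$

for the minimal run.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(t+1)=2^{\operatorname{tow}(t)}$. Let $\log^*x$ be the least $t$ with $\operatorname{tow}(t)\ge x$.

### 2.5 Four Classes of Hessians

Two indices are *opposite* if their rows in $V$ are negative multiples of each other. Distinct indices $i,j$ are *coupled* if $Q_{ij}\ne0$ and they are not opposite.

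A *block* is a connected component of the graph of nonzero off-diagonal entries of $Q$. The *core* $J$ is the union of the blocks that contain a coupled pair. Any other block is a single index or an opposite pair. Indeed, its rows are collinear, and two rows with the same direction would be coupled.

The *negative graph* $G$ joins $i$ and $j$ when $Q_{ij}<0$. Its restriction to $J$ is $G_J$. Three patterns are special:

- **(P1)** All off-diagonal entries of $Q_{JJ}$ are negative.
- **(P2)** Some $o\in J$ has $Q_{oi}<0$ for all other $i\in J$, and the remaining off-diagonal entries of $Q_{JJ}$ vanish.
- **(P3)** Either $J=\{i,j\}$ with $Q_{ij}>0$, or the rows in $J$ are collinear and at most two point in each direction.

We place $Q$ in **Class 0** if $J$ is empty, and in **Class 1** if $J$ is nonempty and has a special pattern. Otherwise $|J|\ge3$. Then $Q$ is in **Class 2** if $G_J$ is connected, and in **Class 3** if it is not.

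## 3. PROOF OF THE GROWTH RATES

We proceed in four stages:

1. The length of a solve is at most polynomial in the logarithms of the reciprocal starting multipliers.
2. The negative graph limits how fast these logarithms can grow.
3. A finite set of data lets us delay one multiplier while shrinking others.
4. These delays can be chained to attain the growth type allowed by stages 1 and 2.

The first lemma is the majorization argument of Brand et al. [2011].

**Lemma 3.1.** *The update satisfies*

$$F(y)-F(y')\ \ge\ \tfrac12\sum_i\frac{y_ig_i^2}{a_i}\ \ge\ \tfrac12(y'-y)^TQ(y'-y).$$

**Proof.** Put $K=\operatorname{diag}(a_i/y_i)$. The inequality $2v_iv_j\le v_i^2y_j/y_i+v_j^2y_i/y_j$ gives $Q^+\preceq K$. Diagonal dominance gives $Q^-\succeq0$, so $Q\preceq K$. Substitute $y'-y=-K^{-1}g$ into the expansion of $F$ at $y$. ■

### 3.1 Upper Bounds

Fix $\mathcal D$ and $\varepsilon$. For each $\Lambda$, the sets $\{y\ge0:F_h(y)\le\Lambda\}$ are bounded uniformly in $h\in\mathcal D$. Otherwise, normalizing an unbounded sequence would give $h\in\mathcal D$ and a nonzero $v\ge0$ with $Qv=0$ and $h^Tv\le0$. Since $F_h^*\le0$, the starting points of accurate runs from $y(0)$ are therefore bounded.

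Fix any bounded set of positive starting points. By Lemma 3.1, all their iterates lie in a set

$$\mathcal B=\{y\ge0:\|y\|_1\le R\}.$$

Choose $R\ge1$ so that $\mathcal B$ also contains every $y\ge0$ with $F_h(y)\le0$ for some $h\in\mathcal D$. Let $A$ bound all $a_i$ and $b_i$ on $\mathcal B\times\mathcal D$. Then $|g_i|\le A$ there.

In this subsection and in the Appendix, $c,C,p$ are positive constants that may depend on these fixed objects and on $Q,r$. They do not depend on the sample, on $h\in\mathcal D$, or on how small the multipliers are.

Define the *depth* of an index by

$$d_i(y)=1+\ln(R/y_i)\ge1.$$

Let $d_J=\max_{i\in J}d_i$, with $d_J=1$ if $J$ is empty. Call $i$ *driven* if $h_i\le-\delta$, where $\delta=\varepsilon/(4R)$.

**Lemma 3.2.** *One update satisfies:*

*(a) $d_i(y')\le2d_i(y)+C$;*

*(b) $d_i(y')\le d_i(y)+d_j(y)+C$ if $Q_{ij}<0$;*

*(c) $d_i(y')\le d_i(y)+C$ if $i$ is driven;*

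*(d) $d_i(y')\le C$ if $i$ is driven and $y_j\le y_i$ whenever $Q_{ij}>0$.*

*If $i\in J$ is connected in $G$ to a driven index, then*

$$d_i(y^s)\le C\big(d_J(y^0)+s\big)^n. \tag{5}$$

**Proof.** For (a), (b) and (c), combine $a_i\le A$ with $b_i\ge r_iy_i$, $b_i\ge|Q_{ij}|y_j$ and $b_i\ge\delta$, respectively. In (d), $a_i\le Cy_i$ and $b_i\ge\delta$. By (c), (b) and induction on $q$, an index at distance $q\le n-1$ from a driven core index has depth at most $C(d_J(y^0)+s)^{q+1}$. ■

The next proof groups iterates by their small coordinates. This device also appears in the analysis of interior methods for QP (Tseng et al. [2011]).

**Lemma 3.3.** *Given $\alpha>0$, $C_1\ge1$ and an integer $q\ge0$, there are a constant $C$ and an integer $P\ge1$ with the following property. Let $z\in\mathcal B$ and $D\ge1$. Suppose that iterates $y^s\in\mathcal B$ satisfy*

$$d_i(y^s)\le C_1(D+s)^q\qquad\text{for all }s\ge1\text{ and }i\in\operatorname{supp}z.$$

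*Then $F(y^s)\le F(z)+\alpha$ for all $s\ge CD^{q^P}$. In particular, $C$ updates suffice if $q=0$, and $CD$ updates suffice if $q=1$.*

**Proof.** Let $\eta>0$, to be chosen below. Suppose that $m\ge1$ and

$$F(y^{s+m})>\max\{F(z)+\alpha,\ F(y^s)-\eta\}. \tag{6}$$

Write $g^u=g(y^u)$. For $s\le u<s+m$, Lemma 3.1 gives

$$\sum_iy_i^u(g_i^u)^2\le2A\eta,\qquad \|g^{u+1}-g^u\|_2^2\le2\|Q\|_2\,\eta. \tag{7}$$

Hence $\min(y_i^u,|g_i^u|)\le\omega:=(2A\eta)^{1/3}$ for every $i$.

Label each such time $u$ by the set $\{i:y_i^u\le\omega\}$. Two times $u,v$ with the same label satisfy

$$(y^u-y^v)^TQ(y^u-y^v)=\sum_i(y_i^u-y_i^v)(g_i^u-g_i^v)\le2n(A+R)\omega.$$

To travel from $s$ to $u$, jump to the last time up to $u$ that has the current label, advance one step, and repeat. No label is used twice. Therefore

$$\|g^u-g^s\|_2\le2^n\|Q\|_2^{1/2}\Big(\sqrt{2n(A+R)\omega}+\sqrt{2\eta}\Big).$$

Choose $\eta$ so that this bound is at most $\alpha/(4R)$, and so that $\sqrt{2AR\eta}\le\alpha/2$.

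By (7) and Cauchy–Schwarz, $(g^s)^Ty^s\le\alpha/2$. By (6), descent and convexity, $(g^s)^T(y^s-z)>\alpha$. Thus some $i\in\operatorname{supp}z$ has $g_i^s\le-\alpha/(2R)$. For this index and all $s\le u<s+m$,

$$\frac{y_i^{u+1}}{y_i^u}=1-\frac{g_i^u}{a_i(y^u)}\ge1+\frac{\alpha}{4AR}.$$

Depths are positive, so (6) forces $m<C_2\,d_i(y^s)$ for a constant $C_2$.

Set $s_0=1$ and $s_{j+1}=s_j+\lceil C_1C_2(D+s_j)^q\rceil$. On each of these intervals, the cost either reaches $F(z)+\alpha$ or falls by at least $\eta$. It varies by at most $2AR$ on $\mathcal B$. Hence it reaches the target by time $s_P$, for any integer $P>2AR/\eta$. The recursion gives $s_P\le CD^{q^P}$. ■

**Lemma 3.4.** *There is $z\in\mathcal B$ with $F(z)\le F^*+\varepsilon/4$ such that every index of $\operatorname{supp}z$ is connected in $G$ to a driven index. Moreover, an index of $\operatorname{supp}z$ is itself driven if all its neighbors in $G$ are opposite to it.*

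**Proof.** An opposite pair supports a nonzero $v\ge0$ with $Qv=0$, and then $v^Tg(y)=v^Th>0$ for every $y$. So the support of a minimizer $y^*$ contains no opposite pair.

Restrict $G$ to $\operatorname{supp}y^*$. Write $y^*=z+w$, where $z$ retains exactly the components that contain a driven index. Then $z^TQw\ge0$, so

$$F^*\ge F(z)+h^Tw\ge F(z)-\delta R.$$

An index whose neighbors are all opposite to it is isolated in the restricted graph. It is therefore retained only if it is driven. ■

Every index of $\operatorname{supp}z$ outside $J$ is thus driven, and its row has no positive off-diagonal entry. By Lemma 3.2(d), its depth is at most $C$ for $s\ge1$. When Lemma 3.3 is applied to this $z$, only the core indices need to be checked.

**Lemma 3.5.** *The least $k\ge1$ with $F(y^k)\le F^*+\varepsilon$ satisfies*

$$k\le C\,d_J(y^0)^p, \tag{8}$$

*where $p\ge1$. If no core index is driven, then $k\le C$.*

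**Proof.** Apply Lemma 3.3 to the point $z$ of Lemma 3.4, with $\alpha=\varepsilon/4$. By (5), we may take $q=n$. If no core index is driven, then $\operatorname{supp}z$ misses $J$, and we may take $q=0$. ■

**Lemma 3.6.** *In Class 1, the minimal run satisfies $d_J(y(t))\le C^t\,d_J(y(0))^2$.*

The proof is in the Appendix.

### 3.2 Lower Bounds

In this subsection, constants depend only on $Q$ and $r$. We use a finite family $\mathcal D_0$. Each member has a distinguished set $S$, and all its entries outside $S$ equal a large number $L$.

| Datum | $S$ | Entries on $S$ |
|---|---|---|
| $h^{\emptyset}$ | $\emptyset$ | none |
| $h^j$ | $\{j\}$ | $h_j=-Q_{jj}$ |
| $h^{ji}$, for coupled $i,j$ | $\{i,j\}$ | $h_j=-Q_{jj}$ and $h_i=-Q_{ij}-\lvert Q_{ij}\rvert/2$ |

Write $\lambda_i=\log_2(1/y_i)$, and let $e_j$ be the $j$th unit vector.

**Lemma 3.7.** *For a suitable $L$, all members of $\mathcal D_0$ are admissible. Consider an accurate run on $\mathcal D_0$ with $\varepsilon\le1$. Every sample ends with $\sum_{l\notin S}y_l\le\varepsilon$. From the second sample on, the iterates are bounded by a constant, and every update satisfies, for $l\notin S$,*

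$$\lambda_l'\ge\lambda_l+1,\qquad \lambda_l'\ge\lambda_l+\min\{\lambda_m:\ m=l\text{ or }Q_{lm}<0\}. \tag{9}$$

**Proof.** Since $S$ contains no opposite pair, $v^TQv\ge c\|v\|_2^2$ for nonnegative $v$ supported on $S$. So $F$ has a minimizer $y^S$ among such vectors, and it can be chosen independently of $L$.

Take $L\ge1+\|Qy^S\|_\infty$. Then $g_l(y^S)\ge1$ outside $S$, so $y^S$ solves (2). By (3), an $\varepsilon$-optimal point satisfies

$$\sum_{l\notin S}y_l+\tfrac12(y-y^S)^TQ(y-y^S)\le\varepsilon. \tag{10}$$

For $\varepsilon\le1$, this gives $y\le R_0\mathbf 1$, where $R_0\ge1$ is independent of $L$ and common to the whole family. A bounded nonempty sublevel set also implies admissibility.

Put $w_l=R_0$ outside $S$, and $w_i=\Lambda/\sqrt{Q_{ii}}$ on $S$. A coupled pair has $\max(-Q_{ij},0)<\sqrt{Q_{ii}Q_{jj}}$. So for a large $\Lambda$ independent of $L$, we have $w\ge R_0\mathbf 1$ and

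$$h_i^-+(Q^-w)_i\le(Q_{ii}+r_i)w_i\qquad(i\in S).$$

Since $y_i'\le b_i/(Q_{ii}+r_i)$, the bound $y\le w$ implies $y_i'\le w_i$ on $S$.

Finally, require $L\ge2\|Q^-\|_\infty\|w\|_\infty$ for every member of the family. Outside $S$, we have $y_l'\le y_l(Q^-y)_l/L$. This proves (9) and shows that the box $0<y\le w$ is invariant. ■

A *move* $[j,i]$ consists of two consecutive samples, with data $h^j$ and then $h^{ji}$.

**Lemma 3.8.** *There are $c\in(0,1)$ and $\lambda_0,\varepsilon_1>0$ such that the following holds in every accurate run on $\mathcal D_0$ with $\varepsilon\le\varepsilon_1$. Suppose that a move $[j,i]$ begins after the first sample, with $\lambda_i\ge\lambda\ge\lambda_0$. Then its second sample uses at least $c\lambda$ updates. At its end, every $l\notin\{i,j\}$ satisfies:*

*(a) $\lambda_l\ge c\lambda$;*

*(b) $\lambda_l\ge c\lambda^2$ if $Q_{jl}\ge0$;*

*(c) $\lambda_l\ge2^{c\lambda}$ if the component of $l$ in $G$ contains neither $i$ nor $j$.*

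**Proof.** There are finitely many pairs, so it suffices to find constants for one. Choose $\theta\in(0,1/2]$ with

$$\theta\sum_{l\ne j}|Q_{jl}|\le\frac{Q_{jj}}2,\qquad \theta\le\frac{|Q_{ij}|}{8Q_{ii}}.$$

The minimizer for $h^j$ is $e_j$. By (9) and (10), if $\varepsilon_1$ is small, the first sample of the move ends with $\lambda_i\ge\lambda$, $y_j\ge1/2$, and $y_l\le\theta$ for all $l\ne j$.

Now iterate with $h^{ji}$. As long as $y_j\ge1/2$ and all other entries are at most $\theta$,

$$a_j\le(2Q_{jj}+r_j)y_j,\qquad b_j\ge Q_{jj}+r_j/2,$$

so $y_j'\ge1/2$. Also $a_i\ge|Q_{ij}|/2$. This comes from the term $Q_{ij}y_j$ if $Q_{ij}>0$, and from $h_i^+$ if $Q_{ij}<0$. Since $b_i$ is bounded, $\lambda_i$ falls by at most a constant $\Gamma\ge1$ per update.

Let $m=\lfloor\lambda/(2\Gamma)\rfloor$ and $\lambda_0=2\max\{\Gamma,\log_2(1/\theta)\}$. Induction, using (9), shows that the preceding conditions persist for $0\le s\le m$, with

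$$\lambda_i^s\ge\lambda/2\ge s,\qquad \lambda_l^s\ge s+1\quad(l\ne i,j). \tag{11}$$

At $e_j$, the gradient has $g_j=0$, $g_i=-|Q_{ij}|/2$, and positive remaining entries. Minimization along coordinate $i$ and convexity give

$$F^*\le F(e_j)-\frac{Q_{ij}^2}{8Q_{ii}},\qquad F(y)\ge F(e_j)-\frac{|Q_{ij}|}2\,y_i.$$

So $F(y^s)-F^*\ge Q_{ij}^2/(16Q_{ii})$ for $s\le m$. Taking $\varepsilon_1$ below this number forces more than $m\ge\lambda/(4\Gamma)$ updates.

Claim (a) follows from (9). In case (b), the minimum in (9) excludes $j$, so (11) gives $\lambda_l^{m+1}\ge\sum_{s\le m}s\ge m^2/2$. In case (c), the least $\lambda_l$ on the component starts at $1$ or more and at least doubles with each update. Thus $c=1/(32\Gamma^2)$ works. ■

**Lemma 3.9.**

*(a) In Class 2, there are distinct $i,j,l$ such that $i,j$ are coupled, $l$ belongs to a coupled pair, $Q_{jl}\ge0$, and some coupled pair avoids $i$.*

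*(b) In Class 3, there are coupled pairs $\{i,j\}$ and $\{l,l'\}$ such that the component of $l$ in $G$ contains neither $i$ nor $j$.*

**Proof.** (a) If the core rows are collinear, then three have the same direction, because (P3) fails. Take these as $i,j,l$.

Suppose that the core rows are not collinear but include an opposite pair. By connectivity, some index $j$ that is not collinear with this pair is coupled to both its members. Name the members $i,l$ so that $Q_{jl}>0$. The pair $\{j,l\}$ avoids $i$.

Suppose finally that the core has no opposite pair. The graph $G_J$ is connected, and it is not complete because (P1) fails. So it has an induced path $j,i,l$. If every coupled pair contained $i$, connectivity would force (P2).

(b) Every component of $G_J$ contains a member of a coupled pair. To see this, let $l\in J$ belong to no coupled pair. Then $l$ has an opposite index $\bar l$. Their block contains a third index, so some third index has nonzero entries with both. It is opposite to $l$, and hence coupled to $\bar l$.

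If (b) fails, every component of $G_J$ must therefore meet every coupled pair. Then there are exactly two components, and every coupled pair joins them. In particular, all edges of $G_J$ are opposite pairs.

Since $|J|\ge3$, one component has at least two indices. Take a coupled pair $\{i,j\}$ with $i$ in that component, and a neighbor $\bar\imath$ of $i$ in $G$. Then $Q_{ij}>0$, so $Q_{\bar\imath j}<0$. This edge joins the two components, a contradiction. ■

### 3.3 Classification

**Theorem 1.** *Under Assumptions 1–3, the worst-case growth as $t\to\infty$ is as follows.*

| Class of $Q$ | Growth |
|---|---|
| 0 | $\kappa(t)=\Theta(1)$ |
| 1 | $\log\kappa(t)=\Theta(t)$ |
| 2 | $\log\log\kappa(t)=\Theta(t)$ |
| 3 | $\log^*\kappa(t)=\Theta(t)$ |

*The upper bounds hold for every compact admissible $\mathcal D$, every $\varepsilon>0$ and every $y(0)>0$. In all classes, $\kappa(t)\le\operatorname{tow}(t+C)$ for some integer $C$.*

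*The lower bounds hold for $\mathcal D=\mathcal D_0$, every $\varepsilon\le\varepsilon_0(Q,r)$ and every $y(0)>0$. They apply to all accurate runs, whatever the stopping rule. In Classes 2 and 3, they are attained by data that are periodic after the first sample.*

**Proof.** *Upper bounds.* Put $D_t=d_J(y(t))$. Classes 0 and 1 follow from Lemmas 3.5 and 3.6.

In Class 2, suppose that some core index is driven at sample $t$. Then (5) applies to all of $J$, and (8) gives $D_t\le CD_{t-1}^{pn}$. If no core index is driven, then $k(t)\le C$, and Lemma 3.2(a) gives $D_t\le CD_{t-1}$. So $\log D_t$ grows at most exponentially. By (8), the same holds for $\log\kappa(t)$.

In any class, Lemma 3.2(a) and (8) give

$$D_t\le2^{k(t)}(D_{t-1}+C)\le\exp(CD_{t-1}^p).$$

For large $C'$, the numbers $E_t=C'D_t^p$ satisfy $k(t)\le E_{t-1}$ and $E_t\le2^{E_{t-1}}$. This is the tower bound.

*Lower bounds.* Class 0 is trivial. In the other classes, begin with $h(1)=h^\emptyset$. Whatever $y(0)$ is, all $\lambda_i$ are then at least $\log_2(1/\varepsilon)$. By the choice of $\varepsilon_0$, they exceed any required constant.

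In Class 1, use $h^\emptyset$ for the first $t$ samples. Each sample makes at least one update, so (9) gives $\min_i\lambda_i\ge2^{t-1}\lambda_0$. Any move then forces $k(t+2)\ge c\,2^{t-1}\lambda_0$.

In Class 2, take $i,j,l$ from Lemma 3.9(a), and suppose that $\lambda_i\ge\lambda\ge\max\{\lambda_0,2c^{-3}\}$. The move $[j,i]$ gives $\lambda_l\ge c\lambda^2$. There are two ways to continue.

- If $l$ is coupled to some $l'\ne i$, use the move $[l',l]$.
- Otherwise, $l$ is coupled only to $i$. A coupled pair $\{u,v\}$ that avoids $i$ then also avoids $l$. Use $[i,l]$ followed by $[v,u]$.

In either case, Lemma 3.8(a) gives $\lambda_i\ge c^3\lambda^2$. Repeating the cycle squares $c^3\lambda$ at least once every six samples.

In Class 3, take the pairs of Lemma 3.9(b), labeled so that $i\ne l'$. Alternate the moves $[j,i]$ and $[l',l]$. Four samples turn $\lambda_i\ge\lambda$ into $\lambda_i\ge c\,2^{c\lambda}$. For large $x=c\lambda/2$, this replaces $x$ by $(c^2/2)2^{2x}\ge2^x$.

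In both classes, each cycle contains a sample with at least $c\lambda$ updates, which proves the bounds. ■

The same lemmas quantify two familiar safeguards: a floor, as in Gillis and Glineur [2008], and an additive stabilizer, as in Xiao and Chen [2014].

**Corollary 1.** *Let Assumptions 1–3 hold, fix $\mathcal D$, $\varepsilon$ and $y(0)$, and stop at the first accurate iterate with $k(t)\ge1$.*

*(a) If Step 1 uses $y^0=\max(y(t-1),\theta\mathbf 1)$ with $0<\theta\le1$, then $k(t)\le C(1+\ln(1/\theta))^p$. The constants do not depend on $t$ or $\theta$.*

*(b) If a fixed $\tau>0$ is added to every $a_i$ and $b_i$ in (4), the growth is at most exponential in every class.*

*(c) With both changes, (a) holds with $p=1$.*

**Proof.** Part (a) follows from (8), since the starting points are bounded independently of $\theta$. Adding $\tau$ preserves $g=a-b$ and increases $K$, so Lemmas 3.1 and 3.3 remain valid. Since $b_i\ge\tau$, each depth now grows by at most $C$ per update. Lemma 3.3 with $z=y^*$ and $q=1$ gives $k\le C\max_id_i(y^0)$. This proves (c). It also shows that the largest depth grows by at most a constant factor per sample, which proves (b). ■

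**Remark:** The floor acts once per sample. The inner iteration remains free of projections, and the problem being solved is unchanged.

## 4. CASE STUDY

### 4.1 Example I: Two-sided Constraints

The tube, velocity and input constraints of Brand et al. [2011] are all two-sided. After reordering the rows,

$$V=\begin{bmatrix}\bar V\\-\bar V\end{bmatrix},\qquad Q=\begin{bmatrix}M&-M\\-M&M\end{bmatrix},\qquad M=\bar V\mathcal Q^{-1}\bar V^T.$$

**Corollary 2.** *Let $\nu$ be the number of blocks of $M$ of size at least two. Then $Q$ is in Class 0 if $\nu=0$, and in Class 3 if $\nu\ge2$. If $\nu=1$, it is in Class 2, unless that block is a singular $2\times2$ matrix, in which case it is in Class 1.*

**Proof.** Each upper bound is joined in $G$ to its lower bound. A nonzero off-diagonal entry of $M$ gives both a negative and a positive entry between two such pairs. So the components of $G_J$ correspond to the $\nu$ blocks. The positive entries rule out (P1) and (P2). Pattern (P3) holds exactly in the stated singular case. ■

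### 4.2 Example II: Random Data

The samples need not be ordered by an adversary.

**Corollary 3.** *Under Assumptions 1–3, let the $h(t)$ be independent and uniform on $\mathcal D_0$, and let $\varepsilon\le\varepsilon_0$. There is $c>0$ such that, almost surely for all large $t$, every accurate run has $\max_{s\le t}k(s)$ at least $t^c$ in Class 1, at least $2^{t^c}$ in Class 2, and at least $\operatorname{tow}(\lfloor c\log t\rfloor)$ in Class 3.*

**Proof.** Let $m=\lfloor\log t/(2\log|\mathcal D_0|)\rfloor$. The proof of Theorem 1 gives a data sequence of length $m$ that forces the corresponding lower bound from every positive start. Each of $\lfloor t/m\rfloor$ disjoint intervals carries this sequence with probability at least $t^{-1/2}$. The probability that none does is at most $\exp(-\lfloor t/m\rfloor t^{-1/2})$, which is summable. Apply the Borel–Cantelli lemma. ■

### 4.3 Example III: Reference Tracking in Closed Loop

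Theorem 1 allows both $\mathcal H$ and $W$ to vary. We now obtain tower growth with fixed constraints and with data generated by the feedback loop.

Consider three axes $q=0,1,2$. Each has dynamics, constraint and staircase reference

$$x_{t+1}=x_t+u_t,\qquad |u_t|\le1,\qquad \rho_t=2.9\,\lfloor(t+q)/3\rfloor.$$

The controller solves a single QP. Its cost is the sum over the axes of

$$\tfrac12\sum_{i=1}^2\big[(x_{t+i}-\rho_{t+i})^2+u_{t+i-1}^2\big].$$

For one axis, put $\Delta_i=\rho_{t+i}-x_t$. Then

$$\mathcal Q=\begin{bmatrix}3&1\\1&2\end{bmatrix},\quad \mathcal H=-\begin{bmatrix}\Delta_1+\Delta_2\\\Delta_2\end{bmatrix},\quad V=\begin{bmatrix}I\\-I\end{bmatrix},\quad W=\mathbf 1.$$

With $r=\max(-Q,0)\mathbf 1$,

$$Q^+=\frac15\begin{bmatrix}5&0&0&1\\0&7&1&0\\0&1&5&0\\1&0&0&7\end{bmatrix},\qquad Q^-=\frac15\begin{bmatrix}3&1&2&0\\1&4&0&3\\2&0&3&1\\0&3&1&4\end{bmatrix}.$$

The *phase* of an axis is $(t+q)\bmod3$. Let $\xi$ be the deviation of $\Delta_1$, and hence of $\Delta_2$, from the nominal value in Table 1. It changes $h$ by $\xi(-0.6,-0.2,0.6,0.2)$. For $|\xi|\le0.005$, substitution in the optimality conditions verifies the listed solutions, with $y_3^*=y_4^*=0$.

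| Phase | Nominal $\Delta$ | Nominal $h$ | $U^*$ | $(y_1^*,y_2^*)$ |
|---|---|---|---|---|
| 0 | $(1.5,1.5)$ | $(0.1,0.7,1.9,1.3)$ | $(0.9+0.6\xi,\ 0.3+0.2\xi)$ | $(0,0)$ |
| 1 | $(0.6,3.5)$ | $(0.06,-0.28,1.94,2.28)$ | $(1,1)$ | $(0.1+2\xi,\ 0.5+\xi)$ |
| 2 | $(2.5,2.5)$ | $(-0.5,0.5,2.5,1.5)$ | $(1,\ 0.75+0.5\xi)$ | $(1.25+1.5\xi,\ 0)$ |

*Table 1. The three problems met by each axis.*

We also allow the customary *shifted* warm start, which drops the first stage and repeats the last. On each axis, it maps $y$ to $(y_2,y_2,y_4,y_4)$.

**Theorem 2.** *In this loop, let $\varepsilon\le10^{-6}$ and $y(0)>0$, and let $|\xi|\le0.003$ on every axis at $t=1$. With either the plain or the shifted warm start, every accurate run satisfies*

$$k(2)\ge14,\qquad k(t+1)\ge2^{k(t)-6}\quad(t\ge2). \tag{12}$$

*In particular, $k(4)\ge2^{250}$, and $k(t)\ge\operatorname{tow}(t)$ for $t\ge2$. If every sample instead starts from one fixed positive vector, a bounded number of updates per sample suffices.*

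**Proof.** *The closed loop.* The dual gap is a sum of nonnegative gaps, one per axis. By (3) and Cauchy–Schwarz, each axis ends a sample with

$$|u_t-u_t^*|\le\sqrt{0.8\,\varepsilon}<0.001,\qquad |y_1-y_3-y_1^*|\le\sqrt{6\varepsilon}<0.0025.$$

The next value of $\Delta_1$ is $\Delta_2-u_t$. Up to the input error, phase 0 multiplies $\xi$ by $0.4$, and the other phases preserve it. By induction, $|\xi|$ is at most $0.003$, $0.004$ and $0.005$ in phases 1, 2 and 0, respectively. Table 1 therefore always applies. The data stay in a compact admissible set, so Lemma 3.5 proves the cold-start claim.

Equation (3) also gives $g(y^*)^Ty\le\varepsilon$. Hence every sample ends with $y_3,y_4\le10^{-6}$, and with

- $y_1,y_2\le10^{-6}/0.097$ in phase 0;
- $y_1>0.087$ in phase 1;
- $y_1\le1.27$ and $y_2\le5\cdot10^{-6}$ in phase 2.

*Recovery in phase 1.* Let $t\ge2$. With either warm start, the axis in phase 1 begins with

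$$y_1\le0.087,\qquad y_2\le0.5,\qquad y_3,y_4\le10^{-6}.$$

While these bounds hold, $y_3$ and $y_4$ decrease, and

$$y_2'\le\frac{0.281+0.2y_1+0.8y_2+0.6y_4}{1.4}\le0.5,\qquad \frac{y_1'}{y_1}\le\frac{0.6y_1+0.101}{y_1+0.057}\le2.$$

The sample cannot end before $y_1$ exceeds $0.087$. Thus

$$2^{k(t)}y_1^0>0.087. \tag{13}$$

Since $y_1^0\le10^{-6}/0.097$, we get $2^{k(2)}>8439$, and so $k(2)\ge14$.

*Decay in phase 0.* Put $w=(1,10^{-4},10^{-4},10^{-4})$. For $t\ge2$, the axis in phase 0 begins with $y\le1.27w$. Whenever $y\le\mu w$ with $\mu\le1.27$,

$$y_1'\le\mu':=\frac{0.61\mu^2}{\mu+0.097},\qquad \frac{y_l'}{y_l}\le\frac{(Q^-y)_l}{h_l}\le0.3\mu\le\frac{\mu'}{\mu}\quad(l=2,3,4).$$

Hence $y'\le\mu'w$, and $\mu'\le\min(0.61\mu,7\mu^2)$. After six updates, $7\mu\le7\cdot1.27\cdot0.61^6<1/2$. Each later update replaces $7\mu$ by at most its square. If $k(t)\ge6$, this axis therefore ends the sample with

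$$\|y\|_\infty\le\tfrac17\,2^{-2^{k(t)-6}}. \tag{14}$$

At sample $t+1$, the same axis is in phase 1. Combining (13) and (14) gives $k(t+1)>2^{k(t)-6}-1$. Both sides are integers, so (12) follows by induction.

Thus $k(3)\ge256$ and $k(4)\ge2^{250}$. A second induction gives $k(t)\ge\operatorname{tow}(t)+7$ for $t\ge2$. ■

**Remark:** Theorem 2 shows that the height $t+C$ in Theorem 1 is optimal up to the additive constant. It also rules out every fixed budget $k(t)\equiv\ell$ in this loop. Accuracy at the first three samples would require both $\ell\ge14$ and $\ell\ge2^{\ell-6}$, which is impossible.

**Remark:** By (14), 17 updates in phase 0 put the exact multipliers below the smallest positive double-precision number. A multiplier rounded to zero cannot be restored by (4).

## 5. CONCLUSIONS AND FUTURE WORK

For fixed matrices, compact sets of strictly feasible data and small tolerances, warm-started PQP with a positive shift has four possible worst-case growth types. The negative graph of the dual Hessian, together with three special patterns, decides which one occurs. The fastest type appears in a small input-constrained tracking loop, with or without shifting. A floor applied between samples removes the growth.

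The constants in the upper bounds are too coarse to serve as run-time certificates, and the best exponent $p$ in (8) remains open. The analysis also does not cover the line-search variant of Di Cairano et al. [2013], which is a natural next case.

## 6. APPENDIX

*Proof of Lemma 3.6.* Consider one sample, with minimal count $k$ and $D=d_J(y^0)$. For (P1) and (P3), we show that $d_J$ grows by at most a constant factor. For (P2), we show the same for $d_J+d_o^2$.

If $k\le C$, both statements follow from Lemma 3.2(a). By Lemma 3.5, we may therefore assume that some core index is driven. Let $z$ be the point of Lemma 3.4. For any $E\ge1$, Lemma 3.3 with $q=1$ gives

$$d_J(y^s)\le C(E+s)\ \text{ for all }s\quad\Longrightarrow\quad k\le C'E\ \text{ and }\ d_J(y^k)\le C'E. \tag{15}$$

Below, (a)–(d) refer to Lemma 3.2.

**Pattern (P1).** By (d), a driven core index has bounded depth for $s\ge1$. It is adjacent in $G$ to every other core index. Use (a) for the first update and (b) afterwards. Then (15) applies with $E=D$.

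**Pattern (P3).** The core consists of at most two groups, each with at most two indices. Entries within a group are positive, and indices in different groups are opposite. By admissibility, all driven core indices lie in one group.

Suppose that this whole group is driven. At each update, (d) applies to its largest multiplier. So at every time $s\ge1$, some member has bounded depth. By (b) and (c), every core depth then grows by at most $C$ per update. Together with (a) for the first update, this gives (15) with $E=D$.

Otherwise, the group is $\{i,j\}$ and only $i$ is driven. Lemma 3.4 gives $\operatorname{supp}z\cap J\subseteq\{i\}$. By (c) and Lemma 3.3, $k\le CD$.

Let $\sigma$ be the first $s\ge0$ with $y_i^s\ge y_j^s$, or $\infty$ if there is none. For $s<\sigma$,

$$a_i\le Cy_j^s,\qquad b_i\ge\delta,\qquad b_l\ge cy_j^s\quad(l\in J\setminus\{i\}).$$

The last bound uses $r_j>0$ when $l=j$. Hence each product $y_iy_l$ falls by at most a constant factor per update. It follows that $d_J(y^{\min(k,\sigma)})\le CD$.

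If $\sigma<k$, then (d) and (c) give $d_i(y^{\sigma+s})\le C(1+s)$ for $s\ge1$. Lemma 3.3, started at $y^\sigma$, gives $k\le\sigma+C$. By (a), $d_J(y^k)\le CD$.

**Pattern (P2).** Here $Q$ has no positive off-diagonal entry. Put $D_o=d_o(y^0)$. Either $o$ is driven, or it has a driven neighbor whose depth is bounded for $s\ge1$. In both cases,

$$d_o(y^s)\le C(D_o+s). \tag{16}$$

Let $\bar y$ minimize $F$ on the face $\{y\ge0:y_o=0\}$, with value $\bar F\le0$. As in Lemma 3.4, its support contains no opposite pair. So $Q$ is diagonal on that support, and $\bar y_l=-h_l/Q_{ll}$ there.

Fix a constant $\gamma>0$, and consider any point of $\mathcal B$ that agrees with $\bar y$ outside $o$. *Trim* it by deleting the entries $l\ne o$ that are smaller than $\gamma/(nA)$. This raises $F$ by at most $\gamma$. Each remaining index $l\ne o$ has $h_l\le-c$, so its depth is bounded for $s\ge1$, by the proof of (d).

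If $\bar F\le F^*+\varepsilon/2$, trim $\bar y$ with $\gamma=\varepsilon/4$. Lemma 3.3 with $q=0$ and $\alpha=\varepsilon/4$ gives $k\le C$, and we are done.

Suppose instead that $\bar F>F^*+\varepsilon/2$. Convexity and optimality on the face give

$$-\varepsilon/2>g(\bar y)^T(y^*-\bar y)\ge g_o(\bar y)\,y_o^*.$$

Thus $g_o(\bar y)\le-\varepsilon/(2R)$. Minimizing from $\bar y$ along coordinate $o$ gives a point of $\mathcal B$ with cost at most $\bar F-3\gamma$, where $\gamma=\varepsilon^2/(24R^2Q_{oo})$. Trim this point. By (16) and Lemma 3.3 with $q=1$ and $\alpha=\gamma$, there is $\sigma\le CD_o$ such that

$$F(y^s)\le\bar F-\gamma\qquad(s\ge\sigma).$$

On $\mathcal B$, we have $F(y)\ge\bar F-Ay_o$. Hence $y_o^s\ge\gamma/A$ for $s\ge\sigma$. So $d_o(y^s)$ is at most $CD_o$ before time $\sigma$, and at most $C$ afterwards. Summing (b) gives

$$d_J(y^s)\le C(D+D_o^2+s).$$

Apply (15) with $E=D+D_o^2$. Together with $d_o(y^k)\le CD_o$, this yields

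$$d_J(y^k)+d_o(y^k)^2\le C(D+D_o^2).$$

Iterating over the samples proves the lemma. ■

## REFERENCES

Berthier, R. (2023). Incremental learning in diagonal linear networks. *Journal of Machine Learning Research*, 24.

Berthier, R. and Pillaud-Vivien, L. (2026). Incremental learning in mirror flows. arXiv:2606.23198.

Brand, M. and Chen, D. (2011). Parallel quadratic programming for image processing. In *Proc. IEEE International Conference on Image Processing*, 2261–2264.

Brand, M., Shilpiekandula, V., Yao, C., Bortoff, S.A., Nishiyama, T., Yoshikawa, S., and Iwasaki, T. (2011). A parallel quadratic programming algorithm for model predictive control. In *Preprints of the 18th IFAC World Congress*. Milano, Italy.

Cai, Y., Farina, G., Grand-Clément, J., Kroer, C., Lee, C.W., Luo, H., and Zheng, W. (2024). Fast last-iterate convergence of learning in games requires forgetful algorithms. In *Advances in Neural Information Processing Systems*, 37.

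Di Cairano, S. and Brand, M. (2013). On a multiplicative update dual optimization algorithm for constrained linear MPC. In *Proc. IEEE Conference on Decision and Control*.

Di Cairano, S., Brand, M., and Bortoff, S.A. (2013). Projection-free parallel quadratic programming for linear model predictive control. *International Journal of Control*, 86(8), 1367–1385.

Gillis, N. and Glineur, F. (2008). Nonnegative factorization and the maximum edge biclique problem. arXiv:0810.4225.

Herbster, M. and Warmuth, M.K. (1998). Tracking the best expert. *Machine Learning*, 32, 151–178.

Liao-McPherson, D., Nicotra, M.M., and Kolmanovsky, I. (2020). Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction. *Automatica*, 117, 108973.

Ranjan, V. and Stellato, B. (2024). Verification of first-order methods for parametric quadratic optimization. arXiv:2403.03331.

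Shahzad, A., Kerrigan, E.C., and Constantinides, G.A. (2010). A warm-start interior-point method for predictive control. In *Proc. UKACC International Conference on Control*.

Tseng, P., Bomze, I.M., and Schachinger, W. (2011). A first-order interior-point method for linearly constrained smooth optimization. *Mathematical Programming*, 127, 399–424.

Wang, Y. and Boyd, S. (2010). Fast model predictive control using online optimization. *IEEE Transactions on Control Systems Technology*, 18(2), 267–278.

Xiao, X. and Chen, D. (2014). Multiplicative iteration for nonnegative quadratic programming. arXiv:1406.1008.
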